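# Exact minimax rates for sparse count prediction under a bounded loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counts are often predicted by $\exp(X^\top\theta)$ with an $s$-sparse $\theta\in\mathbb R^d$. For exponential weights on an $\ell_1$ ball, Mai (2024) stated an excess squared risk bound of order $s\log(n\sqrt d/s)/n$. The hypotheses are a bounded loss, a bounded $\mathbb E\|X\|$, a Lipschitz condition in mean and a Bernstein condition. We determine the order of the minimax risk under these hypotheses, with their constants fixed and large enough. For $d\ge n$ it is $s^{1/3}\{\log(en^{2/7}/s)/n\}^{2/3}$ up to $s=n^{2/7}$, and $n^{-4/7}$ afterwards. Hence no predictor satisfies the stated bound, and zero-inflated counts give the counterexample. If the Lipschitz condition also holds in mean square, the rate is $s\log(en^{2/5}/s)/n$ up to $s=n^{2/5}$, and $n^{-3/5}$ afterwards. Neither rate grows with $d$. Both follow from one non-asymptotic formula, whose upper bound rests on a change of density of Grothendieck type.

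## 1 Introduction

Counts recorded in ecology, medicine and genomics are often zero for most units and large for a few. Their variance can then far exceed their mean. When there are also many covariates, one would like guarantees for sparse log-linear prediction that do not require a particular count distribution.

Much of the existing theory does specify a distribution. Minimax rates are known for sparse generalized linear models [1], including Poisson and negative binomial regression [19]. Poisson maximum likelihood under Gaussian design is analysed in [9]. Mai [11] instead uses the squared loss, with exponential weights and the scaled Student prior of [5], and places assumptions on the loss. That paper states a slow rate under three assumptions, and a fast rate when a Bernstein condition is added.

We determine how far these two bounds can be improved. The table shows the case where $d\ge n$, $\mathbb E\|X\|\le1$ and the target lies inside the unit $\ell_1$ ball. The assumptions are listed in Section 3.1.

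| Assumptions | Bound stated in [11] | Minimax rate |
|---|---|---|
| 1–3 | $s\log(n\sqrt d/s)/\sqrt n$ | $n^{-1/2}$, among log-linear predictors |
| 1–4 | $s\log(n\sqrt d/s)/n$ | $s^{1/3}\{\log(en^{2/7}/s)/n\}^{2/3}$ for $s\le n^{2/7}$, then $n^{-4/7}$ |
| 1–4, and Lipschitz in mean square | the same | $s\log(en^{2/5}/s)/n$ for $s\le n^{2/5}$, then $n^{-3/5}$ |

The second row shows that the fast rate is false as stated. The third row adds the condition that its proof needs. The bound is then true, but it can be improved by a power of $n$ for large $s$, and its dependence on $d$ can be removed. Theorem 3.2 covers both rows and everything between them, with the exact dependence on $\mathbb E\|X\|$ and on the overdispersion. We also show that, for $s=1$ and $d=2n$, the estimator of [11] with its recommended tuning has worst-case risk of order $n^{-4/7}$. A higher temperature attains the minimax rate there.

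The closest exact results are the rates for regression over intersections of $\ell_0$ and $\ell_1$ balls with a fixed noise level [16, 18]. Our formula reduces to them in one corner of its range. Assumptions 1–4 imply a margin condition of exponent $1/2$, for which localization as in [13] gives $(s/n)^{2/3}\wedge n^{-1/2}$ up to logarithms. This is not sharp: at $s=n^{1/4}$ it gives the exponent $1/2$, while the true exponent is $7/12$.

The improvement comes from the little Grothendieck theorem (see [15]). It turns the Lipschitz condition in mean into a variance bound outside one rare event, which is the same for all parameters. A factorization is used in a similar spirit for random graphs in [6]. We combine it with offset Rademacher processes [10] and Maurey's randomized rounding. The resulting Lemma 3 is related to the localized width bound of [3] for columns of equal norm, and to the entropy bound of [2] for columns of decaying norm.

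Section 2 describes the problem and the estimators, Section 3 states the results, and Section 4 concludes. Proofs are in Appendix A.

## 2 Problem and method

### 2.1 Problem statement

We observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times\{0,1,2,\dots\}$ with law $P$, where $\mathbb EY^2<\infty$. Put
$$\ell_\theta=(Y-e^{X^\top\theta})^2,\qquad R(\theta)=P\ell_\theta,\qquad r_n(\theta)=P_n\ell_\theta,$$
where $P_n$ is the empirical measure. Let $\Theta=\{\|\theta\|_1\le1\}$. The radius $C_1$ used in [11] reduces to $1$ on replacing $(X,\theta)$ by $(C_1X,\theta/C_1)$.

Throughout, $R$ has a minimizer $\theta^*$ over $\mathbb R^d$ with $\|\theta^*\|_1<1$ and $\|\theta^*\|_0\le s$, where $1\le s\le d$. The excess risk of a function $g$ is
$$\mathcal E(g)=\mathbb E(Y-g(X))^2-R(\theta^*),$$
and we write $\mathcal E(\theta)=R(\theta)-R(\theta^*)$. The norm $\|\cdot\|$ is Euclidean, and $\operatorname{Log}x=1+\log(x\vee1)$.

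### 2.2 Sparse least squares and exponential weights

Let $\check\theta_s$ minimize $r_n$ over $\Theta_s=\{\theta\in\Theta:\|\theta\|_0\le s\}$. The prior, Gibbs posterior and mean estimator of [11] are
$$\pi(\theta)\propto\mathbf 1_\Theta(\theta)\prod_{j=1}^d(\varsigma^2+\theta_j^2)^{-2},\qquad \hat\rho_\lambda\propto e^{-\lambda r_n}\pi,\qquad \hat\theta_\lambda=\int\theta\,d\hat\rho_\lambda .$$

## 3 Theoretical results

### 3.1 Assumptions

Write $f_\theta=\ell_\theta-\ell_{\theta^*}$ and $\Delta=\theta-\theta^*$. Conditions involving $\theta$ are required for all $\theta\in\Theta$, the support of the prior. Over all of $\mathbb R^d$, the first one would force $X=0$.

**Assumption 1** (bounded loss). $|f_\theta|\le C$ almost surely.

**Assumption 2** (design). $\mathbb E\|X\|\le B$, where $1\le B<\infty$.

**Assumption 3** (Lipschitz in mean). $\mathbb E|f_\theta|\le C_L\,\mathbb E|X^\top\Delta|$.

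**Assumption 4** (Bernstein). $\mathbb E(X^\top\Delta)^2\le K\,\mathcal E(\theta)$.

These are Assumptions 1–4 of [11], with $B=C_1C_{\rm x}$. We add an optional condition with a parameter $V\in[1,\infty]$, void when $V=\infty$.

**Assumption V** (dispersion). $\mathbb Ef_\theta^2\le C_L^2V\,\mathbb E(X^\top\Delta)^2$.

A pointwise Lipschitz loss gives $V=1$. If $\mathbb E(Y\mid X)=e^{X^\top\theta^*}$, Assumption 1 implies Assumptions 3 and 4 with constants depending on $C$. In that case $V$ plays the role of the dispersion index $\operatorname{Var}(Y\mid X)/\mathbb E(Y\mid X)$.

Let $\mathcal P_0(s,B)$ be the set of laws satisfying Assumptions 1–3. Let $\mathcal P(s,B,V)$ be the set satisfying all five conditions. We fix $C,C_L,K\ge110$, a threshold needed only for the lower bounds. Constants in $\lesssim$ and $\asymp$ depend on $C,C_L,K$ alone.

### 3.2 Slow rates

**Theorem 3.1.** *For all $n,d,s,B$,*
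$$\inf_{\tilde\theta}\ \sup_{P\in\mathcal P_0(s,B)}\mathbb E\,\mathcal E(\tilde\theta)\asymp1\wedge\sqrt{\frac{\operatorname{Log}(d\wedge B^2)}n}.$$
*The infimum is over possibly randomized estimators with values in $\mathbb R^d$. The estimator $\check\theta_d$ attains this rate.*

Sparsity therefore has no effect under Assumptions 1–3. The lower bound exploits nonconvexity, as in [8], through a risk with many nearly tied 1-sparse minima.

### 3.3 Fast rates

Define two effective dimensions,
$$D_1=d\wedge(Bn/V^2)^{2/5},\qquad D_2=d\wedge(B^3n)^{2/7},$$
and three rates,
$$\psi_1=\frac{V(s\wedge D_1)\operatorname{Log}(D_1/s)}n,\qquad
\psi_2=(s\wedge D_2)^{1/3}\Big(\frac{\operatorname{Log}(D_2/s)}n\Big)^{2/3},\qquad
\psi_3=\sqrt{\frac{\operatorname{Log}(D_2/\sqrt n)}n}.$$
Set $\psi_1=\infty$ when $V=\infty$, and $\Psi=\min(\psi_1,\psi_2,\psi_3,1)$.

**Theorem 3.2.** *For all $n,d,s,B,V$,*
$$\inf_{\hat g}\ \sup_{P\in\mathcal P(s,B,V)}\mathbb E\,\mathcal E(\hat g)\asymp\Psi .$$
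*The infimum is over all possibly randomized predictors, log-linear or not. The estimator $\check\theta_s$ attains this rate. Moreover, every predictor has $\mathcal E(\hat g)\gtrsim\Psi$ with probability at least $1/4$ under some law in the class with $\mathbb E(Y\mid X)=e^{X^\top\theta^*}$ and $\|\theta^*\|_1\le1/2$.*

Substitution gives the last two rows of the table.

**Corollary 3.1.** *Let $B=1$ and $d\ge n$.*

1. *For $V=\infty$, the minimax risk is of order $s^{1/3}\{\log(en^{2/7}/s)/n\}^{2/3}$ if $s\le n^{2/7}$, and $n^{-4/7}$ otherwise.*
2. *For $V=1$, it is of order $s\log(en^{2/5}/s)/n$ if $s\le n^{2/5}$, and $n^{-3/5}$ otherwise.*

**Remark 1.** Take $s=B=1$ and $d=2n$. Theorem 3.2 of [11] asserts a risk of order $\log n/n$, with a constant depending only on the constants in the assumptions. The minimax risk is of order $(\log n/n)^{2/3}$. The proof in [11] deduces a bound on $\mathbb Ef_\theta^2$ from Assumptions 3 and 4, and this step needs Assumption V with bounded $V$. As usual for minimax bounds, our unfavourable laws depend on $n$. They do not contradict Theorem 3.3 of [11], which assumes a variance bound.

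**Remark 2.** For $V=1$ and $B$ large enough that $D_1=D_2=d$, the formula is of order
$$\min\Big\{\frac{s\log(ed/s)}n,\ \sqrt{\frac{\operatorname{Log}(d/\sqrt n)}n},\ 1\Big\},$$
the rate familiar from [16, 18].

### 3.4 Rates for exponential weights

Let $0<\varsigma\le1/(n\sqrt d)$, $0<\lambda\le n$ and $\mathcal L=\log(e/\varsigma)$. This includes the tuning of [11], namely $\varsigma=(C_LBn\sqrt d)^{-1}$ and $\lambda=n/\max(2C_LK,C)$. Let $\mathcal R_\lambda$ denote either $\mathbb E\int\mathcal E\,d\hat\rho_\lambda$ or $\mathbb E\,\mathcal E(\hat\theta_\lambda)$.

**Theorem 3.3.** *(a) If $P\in\mathcal P(s,B,\infty)$ and $\|\theta^*\|_1\le1-2d\varsigma$, then*
$$\mathcal R_\lambda\lesssim\frac{s\mathcal L}\lambda+\min\Big\{\frac{\sqrt{\lambda\mathcal L}}n,\ \frac{B^{2/7}}{n^{4/7}}\Big\}.$$

*(b) There is an absolute constant $c_0$ with the following property. If $d\ge n$, $4d\varsigma\le1$ and $\lambda\ge c_0n^{2/3}\mathcal L$, then some $P\in\mathcal P(1,1,\infty)$ with $\theta^*=e_1/4$ satisfies*
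$$\mathcal R_\lambda\gtrsim\min\Big\{\frac{\sqrt{\lambda/\mathcal L}}n,\ \frac1{n^{4/7}}\Big\}.$$

For $s=B=1$, $d=2n$ and large $n$, the tuning of [11] thus has worst-case risk of order exactly $n^{-4/7}$ over the laws in (a). This is the rate available with no sparsity at all. The choice $\lambda=(ns)^{2/3}\mathcal L^{1/3}$ does better, and validation removes its dependence on $s$.

**Corollary 3.2.** *Let $n\ge2$. Compute $\hat\theta_\lambda$ on the first $\lfloor n/2\rfloor$ observations for each power of two $\lambda\in[1,n/2]$. Select the one with the smallest empirical risk on the remaining observations. Under the conditions of Theorem 3.3(a), if $s^2\mathcal L\le n$, the expected excess risk is $\lesssim s^{1/3}(\mathcal L/n)^{2/3}$.*

For $V=\infty$, this matches Theorem 3.2 when $d\ge n$, $\mathcal L=O(\log n)$ and $s\le n^{a}$ for a fixed $a<2/7$.

## 4 Conclusion

A Lipschitz condition in mean does not control the variance of a count, and so it does not give the rate $1/n$. It still controls the variance outside a single rare event, which is enough to find the exact rate. The bound on $\mathbb E\|X\|$ replaces $d$ by an effective dimension, with or without a variance condition. Our upper bounds are in expectation, and we have not determined the optimal dependence on a confidence level. We also leave open the rate under Assumptions 1–3 for predictors that need not be log-linear.

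## Appendix A. Proofs

The lemmas and the standard facts (F1)–(F5) are in Section A.4. The vector $\xi$ and the constant $A$ come from Lemma 1, and the weight $w$ from Lemma 2. We write $P_n\epsilon g=n^{-1}\sum_i\epsilon_ig(X_i,Y_i)$, with independent uniform signs $\epsilon_i$.

For $M\ge1$ put $J_M=d\wedge B^2M^2$. We have $\operatorname{Log}(xy)\le\operatorname{Log}x\operatorname{Log}y$, and $\operatorname{Log}x\le2\sqrt x$ for $x\ge1$. Treating $j\le J_M$ and $j>J_M$ separately gives, for every $k>0$,
$$\max_{j\le d}\ \min\Big(\frac1M,\frac B{\sqrt j}\Big)\operatorname{Log}(j/k)\le\frac2M\operatorname{Log}(J_M/k).\tag{A.1}$$

### A.1 Proof for the slow rate

**Proof of Theorem 3.1.**

*Step 1, upper bound.* By (F1) and Lemma 1,
$$\mathbb E\,\mathcal E(\check\theta_d)\le\mathbb E\sup_\Theta(P-P_n)f_\theta\lesssim\mathbb E\|P_n\epsilon\xi\|_\infty .$$
Condition on the data and sort the numbers $v_j=P_n\xi_j^2$ in decreasing order. Put $\nu=\max_jv_j\operatorname{Log}j$. By Hoeffding's inequality, the $j$th coordinate of $P_n\epsilon\xi$ exceeds $t\sqrt{\nu/n}$ in modulus with probability at most $2(ej)^{-t^2/2}$. A union bound shows that the conditional expectation is $\lesssim\sqrt{\nu/n}$.

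Now (A.7) with $p=1$ and (A.1) with $M=k=1$ give $\mathbb E\nu\lesssim\operatorname{Log}(d\wedge B^2)$. Finally, $\mathcal E\le C$ on $\Theta$.

*Step 2, lower bound.* Let $J=\lfloor d\wedge B^2\rfloor$. The first $J$ coordinates of $X$ are independent uniform signs, and the others are zero. For $j\le J$ and $\tau=\pm1$, let $Y\in\{2,3\}$ have conditional mean $5/2+\delta\tau X_j$, where $\delta>0$ is below a small absolute constant.

Put $b=\prod_{i\le J}\cosh\theta_i$. Since $(2x-1)(2y-1)\ge2xy-1$ for $x,y\ge1$, we have $\prod_{i\le J}\cosh2\theta_i\ge2b^2-1$. Therefore
$$R(\theta)-\mathbb EY^2+\tfrac{33}8\ \ge\ 2(b-\tfrac54)^2-2\delta b\,\tau\tanh\theta_j,\tag{A.2}$$
with equality when $\theta$ is a multiple of $e_j$.

Write $b=\cosh a$ with $a\ge0$. Then $a\ge|\theta_j|$, so $R(\theta)\ge R(a\tau e_j)$. The minimizing value of $a$ tends to $\log2$ as $\delta\to0$. Thus there is a 1-sparse global minimizer inside $\Theta$. On $\Theta$ the loss is at most $7$ and is $17$-Lipschitz in $X^\top\theta$. All $2J$ laws therefore belong to $\mathcal P_0(s,B)$.

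At $\theta=(\log2)\tau e_j$, both sides of (A.2) equal $-3\delta/2$. So $\mathcal E(\theta)\le\delta/10$ implies $b\,\tau\tanh\theta_j\ge0.7$ and $(b-5/4)^2\le\delta b$. For small $\delta$ this gives $b\le1.27$ and $\tau\tanh\theta_j\ge0.55$. These cannot hold for two pairs $(j,\tau)$, because then $b\ge(1-0.55^2)^{-1}>1.4$.

The divergences between the laws of the sample are $\lesssim n\delta^2$. Apply (F4) with $\delta$ a small multiple of $1\wedge\sqrt{\log(2J)/n}$. ∎

### A.2 Proof for the fast rate

**Proof of Theorem 3.2.**

*Step 1, a zero-inflated family.* Fix integers $k,J$ with $1\le k\le s$ and $k\le J\le d$, and a real number $M\in[1,V]$. Put $N=\lceil6M\rceil$ and $q=1\wedge(BM/\sqrt J)$.

With probability $1-q$, let $X=0$. Otherwise let its first $J$ coordinates be independent and uniform on $\{\pm1/M\}$, and the others zero. For $\theta^*$ supported on the first $J$ coordinates, with $\|\theta^*\|_0\le s$ and $\|\theta^*\|_1\le1/2$, let
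$$\mathbb P(Y=N\mid X)=1-\mathbb P(Y=0\mid X)=e^{X^\top\theta^*}/N.\tag{A.3}$$
The conditional mean is $e^{X^\top\theta^*}$, so $\theta^*$ minimizes $R$. Also $\mathbb E\|X\|=q\sqrt J/M\le B$.

On $\Theta$ we have $|X^\top\theta|\le1/M$, and hence
$$|f_\theta|\le2e(Y+e)|X^\top\Delta|,\qquad \mathcal E(\theta)\ge e^{-2}\,\mathbb E(X^\top\Delta)^2 .$$
Using $Y\le7M$ and $\mathbb E(Y\mid X)\le e$, we get
$$|f_\theta|\le106,\qquad\mathbb E|f_\theta|\le30\,\mathbb E|X^\top\Delta|,\qquad\mathbb Ef_\theta^2\le35^2M\,\mathbb E(X^\top\Delta)^2 .$$
The law therefore belongs to $\mathcal P(s,B,V)$. If a unique minimizer is desired, halve $q$ and replace the last $d-J$ coordinates by tiny independent signs. Step 2 is unaffected.

*Step 2, testing.* Take $\theta^*=h\omega$, with $\omega$ in the packing of (F5) and $0<h\le1/(2k)$. Put $r=qkh^2/M^2$. Any two of the regression functions $\mu,\mu'$ satisfy $\mathbb E(\mu-\mu')^2\asymp r$.

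The divergence between Bernoulli laws is at most $(p-p')^2/\{p'(1-p')\}$. The divergences between the laws of the sample are thus $\lesssim nr/M$. Since $\mathcal E(\hat g)=\|\hat g-\mu\|_{L^2(P_X)}^2$, we may apply (F4) with $r$ a small multiple of
$$\Phi(k,J,M)=\min\Big\{\frac{Mk\operatorname{Log}(J/k)}n,\ \frac1{M^2k},\ \frac B{Mk\sqrt J}\Big\}.$$
The first term controls the divergences, and the other two ensure $h\le1/(2k)$. So $\mathcal E(\hat g)\gtrsim\Phi$ with probability at least $1/4$ under one of the laws. Rounding $k$ and $J$ down changes $\Phi$ by at most a constant factor, so they may now be real.

*Step 3, choice of parameters.* The function $g(J)=(s\wedge J)^2\operatorname{Log}(J/s)$ is continuous and increasing, and $g(J)\le J^2$. Put $M_*=(n/g(D_2))^{1/3}$.

- **Case $1\le M_*\le V$.** Take $(k,J,M)=(s\wedge D_2,D_2,M_*)$. The first two terms of $\Phi$ equal $\psi_2$. The third is no smaller, because $(BM_*/\sqrt{D_2})^3\ge B^3n/D_2^{7/2}\ge1$.

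- **Case $M_*<1$.** Then $D_2^2>n$, so $B^2\ge D_2^{7/3}n^{-2/3}\ge D_2$. Take $M=1$ and $J=D_2$, so that the third term is at least the second. If $\operatorname{Log}D_2\ge n$, the choice $k=1$ gives $\Phi=1$. Otherwise choose $k\in[1,s\wedge D_2]$ with $k^2\operatorname{Log}(D_2/k)=n$. Then $k\le\sqrt n$ and $\Phi=\sqrt{\operatorname{Log}(D_2/k)/n}\ge\psi_3$.

- **Case $M_*>V$.** Then $V<n^{1/3}$, so $D_1\ge1$. Take $M=V$, $1\le J\le D_1$ and $k=s\wedge J$. The first term is at most the third, since $V^2g(J)\sqrt J\le Bn$. If $V^3g(D_1)\le n$, the choice $J=D_1$ gives $\Phi=\psi_1$. Otherwise there is $J\in(D_2,D_1)$ with $V^3g(J)=n$, and then $\Phi=k^{1/3}\{\operatorname{Log}(J/s)/n\}^{2/3}\ge\psi_2$.

In each case $\Phi\ge\Psi$, which proves the lower bound.

*Step 4, splitting the empirical process.* Since $P_nf_{\check\theta_s}\le0$, we have $\mathcal E(\check\theta_s)\le2Z_s$, where
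$$Z_s=\sup_{\theta\in\Theta_s}\{(P-P_n)f_\theta-\tfrac12\mathcal E(\theta)\}.$$
As $\mathcal E\le C$ on $\Theta$, it suffices to prove
$$\mathbb EZ_s\lesssim\min(\psi_1,\psi_2,\psi_3).\tag{A.4}$$

Fix $M\ge1$ and $k>0$. Put $M_l=2^lM$, $\Omega_0=\{w\le M\}$ and $\Omega_l=\{M_{l-1}<w\le M_l\}$ for $l\ge1$. By Lemma 2, only finitely many of these events have positive probability, and $P(\Omega_l)\le6/M_l$ for $l\ge1$. Assumption 4 and Lemma 2 give
$$\tfrac12\mathcal E(\theta)\ge\frac1{6K}\,\mathbb E\frac{(\xi^\top\Delta)^2}w\ge\sum_{l\ge0}\frac{\mathbb E[(\xi^\top\Delta)^2\mathbf 1_{\Omega_l}]}{6KM_l}.$$
With $W$ as in Lemma 4, it follows that $\mathbb EZ_s\le\sum_{l\ge0}W(\Omega_l,6KM_l)$.

For $l\ge1$, apply Lemma 4 with $J=0$ and with $4^{-l}k$ in place of $k$. By (A.1) and $J_{M_l}\le4^lJ_M$,
$$\sum_{l\ge1}W(\Omega_l,6KM_l)\lesssim\sum_{l\ge1}\Big\{\frac{Mk}{2^ln}+\sqrt{\frac{\operatorname{Log}(16^lJ_M/k)}{2^lMn}}\Big\}\lesssim\frac{Mk}n+\sqrt{\frac{\operatorname{Log}(J_M/k)}{Mn}}.\tag{A.5}$$

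*Step 5, the rate $\psi_3$.* Take $M=1$ and $k=\sqrt n$, and use $J=0$ on $\Omega_0$ as well. This gives
$$\mathbb EZ_s\lesssim\sqrt{\operatorname{Log}\{(d\wedge B^2)/\sqrt n\}/n}.$$
The right side is $\lesssim\psi_3$, because $(B^3n)^{2/7}/\sqrt n=(B^2/\sqrt n)^{3/7}$.

*Step 6, the rate $\psi_2$.* Put $k=s\wedge D_2$ and $L=\operatorname{Log}(D_2/k)$, so that
$$\psi_2=M_*kL/n=\sqrt{L/(M_*n)}.$$
If $M_*<1$, then $\operatorname{Log}(D_2/\sqrt n)\le L\operatorname{Log}(k/\sqrt n)\lesssim L/M_*$. Hence $\psi_3\lesssim\psi_2$, and Step 5 suffices.

Otherwise take $M=M_*$. We claim that $J_M\le k(D_2/k)^{7/3}$. This is clear if $D_2=d$. If $D_2<d$, it follows from $B^2M_*^2\le B^2n^{2/3}k^{-4/3}=D_2^{7/3}k^{-4/3}$. Consequently
$$\operatorname{Log}(J_M/k)\lesssim L,\qquad(s\wedge J_M)\operatorname{Log}(J_M/s)\lesssim kL.$$
Apply Lemma 4 on $\Omega_0$ with $J=J_M$. For $J_M<j\le d$ we have $B/\sqrt j\le1/M$, so (A.1) applies. Together with (A.5), this yields
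$$\mathbb EZ_s\lesssim\frac{MkL}n+\sqrt{\frac L{Mn}}=2\psi_2 .$$

*Step 7, the rate $\psi_1$.* Let $V<\infty$. Lemma 1 and Assumption 4 give $\mathbb EZ_s\le W(\Omega,2KV)$, with $\Omega$ the whole space. Apply Lemma 4 with $k=s\wedge D_1$ and $J=d\wedge k(D_1/k)^5$.

The first term of that lemma is $\lesssim\psi_1$. The second vanishes if $J=d$. If $J<d$, then $D_1^{5/2}=Bn/V^2$, so $B/\sqrt J=V^2k^2/n$. For $j>J$ we have $j^{-1/2}\operatorname{Log}(j/k)\le2J^{-1/2}\operatorname{Log}(J/k)$. The second term is therefore $\lesssim(Vk/n)\sqrt{\operatorname{Log}(J/k)}\lesssim\psi_1$. This proves (A.4). ∎

### A.3 Proofs for exponential weights

**Proof of Theorem 3.3(a).** Write $\mathcal K=\mathrm{KL}(\hat\rho_\lambda\|\pi)$. Lemma 5 with $\theta_0=\theta^*$ gives, for a constant $c$,
$$\frac12\int\mathcal E\,d\hat\rho_\lambda\le\int\{(P-P_n)f_\theta-\tfrac12\mathcal E(\theta)\}\,d\hat\rho_\lambda-\frac{\mathcal K}\lambda+\frac{cs\mathcal L}\lambda.\tag{A.6}$$
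The integral on the right is at most $Z_d$. By (A.4), $\mathbb EZ_d\lesssim D_2^{1/3}n^{-2/3}\le B^{2/7}n^{-4/7}$. This proves one of the two bounds for the integrated risk.

For the other, put $M=c'n/\lambda$ and $g_\theta=f_\theta\mathbf 1_{\{w\le M\}}$. Lemmas 1 and 2 give $Pg_\theta^2\le3A^2KM\,\mathcal E(\theta)$. If the constant $c'$ is small enough, (F2) shows that
$$\mathbb E\exp\big(\lambda\{(P-P_n)g_\theta-\tfrac12\mathcal E(\theta)\}\big)\le1 .$$
Integrate against $\pi$, and apply (F3) and Jensen's inequality:
$$\mathbb E\Big[\int\{(P-P_n)g_\theta-\tfrac12\mathcal E(\theta)\}\,d\hat\rho_\lambda-\frac{\mathcal K}\lambda\Big]\le0 .$$
By (F1) and the sub-Gaussian maximal inequality, applied conditionally on the data,
$$\mathbb E\sup_\Theta(P-P_n)(f_\theta-g_\theta)\lesssim\mathbb E\|P_n\epsilon\xi\mathbf 1_{\{w>M\}}\|_\infty\lesssim\sqrt{\frac{P(w>M)\log(2d)}n}\lesssim\frac{\sqrt{\lambda\mathcal L}}n .$$
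Insert the last two displays in (A.6).

The loss need not be convex, so the mean estimator requires an argument. The second derivative of $(Y-e^u)^2$ is at most $4e^{2u}$, which is bounded for $u=X^\top\theta$, $\theta\in\Theta$. Also $\nabla R(\theta^*)=0$. Hence
$$\mathcal E(\theta)\lesssim\mathbb E(X^\top\Delta)^2\le K\mathcal E(\theta).$$
Jensen's inequality for the middle term gives $\mathcal E(\hat\theta_\lambda)\lesssim\int\mathcal E\,d\hat\rho_\lambda$. ∎

**Proof of Theorem 3.3(b).** We show that the posterior fits the noise. For finite dictionaries, the failure of low temperatures is studied in [7].

We will fix a large absolute constant $\alpha$, and then a larger one $\beta$. Put
$$M=\beta\max(n^{1/7},n\mathcal L/\lambda),\qquad J=\big\lceil\alpha\sqrt{n/M^3}\big\rceil,\qquad r=(Mn)^{-1/2}.$$
Since $c_0n^{2/3}\mathcal L\le\lambda\le n$, a large $c_0$ ensures $10\le M\le n^{1/3}$. Then $J\le2\alpha\sqrt{n/M^3}\le M^2\le d$, and
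$$\frac r{2\alpha}\le\frac1{M^2J}\le\frac r\alpha,\qquad\frac{J\mathcal L}\lambda\le\frac{2\alpha}\beta r,\qquad J^2r^2\le\frac{4\alpha^2}{\beta^{7/2}}r .$$
Use the law (A.3) with $B=q=1$ and $\theta^*=e_1/4$.

*The gradient.* Let $G=-\nabla r_n(\theta^*)$. Its coordinates beyond $J$ vanish. Each other coordinate is an average of bounded centred variables, with $\mathbb EG_j^2\asymp r^2$ and $\mathbb EG_j^4\lesssim r^4+r^2/n^2\lesssim r^4$. By Hölder's inequality, $\mathbb E|G_j|\ge c_1r$ for an absolute $c_1>0$.

*The Hessian.* For $|u|\le1/10$, the second derivative of $(Y-e^u)^2$ lies between $3.2-2.3Y$ and $5$. On the first $J$ coordinates, define
$$H_-=P_n(3.2-2.3Y)XX^\top,\qquad H_+=5P_nXX^\top .$$
Then $\mathbb EH_-\succeq I/(2M^2)$ and $\mathbb EH_+=5I/M^2$. The Frobenius deviations $\delta_\pm=\|H_\pm-\mathbb EH_\pm\|_F$ satisfy $\mathbb E\delta_\pm^2\lesssim J^2/(M^3n)$.

Put $\tau=M^2(\delta_+^2+\delta_-^2)/2$. Since $\delta_\pm\le1/(2M^2)+\tau$, we have throughout $\Theta$
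$$-\tau I\preceq\nabla^2r_n\preceq(6/M^2+\tau)I,\qquad\mathbb E\tau\lesssim J^2r^2 .$$

*The comparison.* Let $\theta_0=\theta^*+\operatorname{sign}(G)/(4J)$. It is $J$-sparse, and $\|\theta_0\|_1\le1/2$. Taylor's formula gives
$$\int r_n\,d\hat\rho_\lambda-r_n(\theta^*)\ge-G^\top(\hat\theta_\lambda-\theta^*)-2\tau,$$
$$r_n(\theta_0)-r_n(\theta^*)\le-\frac{\|G\|_1}{4J}+\frac1{M^2J}+\tau .$$
Combine these with Lemma 5. For an absolute $c_2$,
$$\mathbb E\,G^\top(\hat\theta_\lambda-\theta^*)\ge\frac{c_1r}4-c_2\Big(\frac1{M^2J}+J^2r^2+\frac{J\mathcal L}\lambda\Big)\ge\frac{c_1r}8,$$
once $\alpha$ and then $\beta$ are large enough.

As $\mathbb E\|G\|^2\lesssim Jr^2$, the Cauchy–Schwarz inequality gives $\mathbb E\sum_{j\le J}(\hat\theta_{\lambda,j}-\theta_j^*)^2\gtrsim1/J$. Finally, $\mathcal E(\theta)\ge e^{-2}M^{-2}\sum_{j\le J}\Delta_j^2$, and the right side is convex. Both versions of $\mathcal R_\lambda$ are therefore $\gtrsim1/(M^2J)\gtrsim r$. ∎

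**Proof of Corollary 3.2.** The grid contains a value within a factor $4$ of $(ns)^{2/3}\mathcal L^{1/3}\le n$. Its estimator has the required risk, by Theorem 3.3(a).

Condition on the first part of the sample. Let $P_m$ be the empirical measure of the remaining $m$ observations, and put $T_\theta=(P-P_m)f_\theta-\mathcal E(\theta)/2$. Assumptions 1, 3 and 4 give $Pf_\theta^2\lesssim\sqrt{\mathcal E(\theta)}$. By (F2) with $t=m^{2/3}$,
$$t^{-1}\log\mathbb Ee^{tT_\theta}\le cm^{-1/3}\sqrt{\mathcal E(\theta)}-\mathcal E(\theta)/2\lesssim m^{-2/3}.$$
The expected maximum of $T_\theta$ over the candidates is thus $\lesssim m^{-2/3}\operatorname{Log}(\log_2n)\lesssim(\mathcal L/n)^{2/3}$. Half the excess risk of the selected estimator is at most this maximum plus $P_mf_\theta$, for any candidate $\theta$. Take expectations. ∎

### A.4 Lemmas

We use five standard facts.

**(F1)** Suppose $|g_\theta-g_{\theta'}|\le a|u_\theta-u_{\theta'}|$ pointwise, and let $\phi$ be deterministic. Then
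$$\mathbb E\sup_\theta\{\pm(P-P_n)g_\theta-\phi(\theta)\}\le\mathbb E\sup_\theta\{2aP_n\epsilon u_\theta-\phi(\theta)\}.$$
This is symmetrization followed by the contraction lemma of [14].

**(F2)** If $|g|\le C$ and $0<t\le n$, then $\log\mathbb Ee^{t(P-P_n)g}\lesssim t^2Pg^2/n$ [12, Chapter 2].

**(F3)** For bounded $h$, $\log\int e^hd\pi=\max_\rho\{\int h\,d\rho-\mathrm{KL}(\rho\|\pi)\}$, and the maximizer is $\rho\propto e^h\pi$ [4].

**(F4)** If $m\ge2$ laws have pairwise Kullback–Leibler divergences at most $(\log m)/16$, every test errs with probability at least $1/4$ under one of them. This follows from Pinsker's inequality for $m=2$ and Fano's for $m\ge3$ [17, Chapter 2].

**(F5)** For integers $1\le k\le J$, there are $m\ge2$ vectors in $\{0,\pm1\}^J$, each with $k$ nonzero entries, whose pairwise squared distances are $\gtrsim k$, with $\log m\gtrsim k\operatorname{Log}(J/k)$. This is the Varshamov–Gilbert bound [12, Lemmas 4.7 and 4.10].

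**Lemma 1.** *Under Assumptions 1–3, $\|X\|_\infty\lesssim1$ almost surely. There are constants $c>0$ and $A\ge1$, depending only on $C,C_L$, such that $\xi=c(1+Y)X$ satisfies*
$$\|\xi\|_\infty\le\tfrac12,\qquad|\ell_\theta-\ell_{\theta'}|\le A|\xi^\top(\theta-\theta')|\quad(\theta,\theta'\in\Theta),$$
$$\mathbb E|\xi^\top h|\le\mathbb E|X^\top h|\quad(h\in\mathbb R^d),\qquad\mathbb E\|\xi\|\le B .$$
*Under Assumption V with $V<\infty$, also $\mathbb E(\xi^\top h)^2\le V\,\mathbb E(X^\top h)^2$.*

*Proof.* By continuity, Assumption 1 holds almost surely for all $\theta\in\Theta$ at once. Put $a=\|X\|_\infty$. The predictions $e^{X^\top\theta}$ fill the interval with midpoint $\cosh a$ and half-length $\sinh a$. On it, $t\mapsto(Y-t)^2$ oscillates by at most $2C$. Comparing the midpoint and the endpoints gives
$$\sinh^2a\le2C,\qquad4|Y-\cosh a|\sinh a\le2C .$$
Hence $(1+Y)a\lesssim1$. On $[-a,a]$ the derivative of $(Y-e^u)^2$ is $\lesssim1+Y$ in modulus, which gives the Lipschitz bound.

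Put $\mu=e^{X^\top\theta^*}$. Take $\theta=\theta^*+th$ in Assumption 3, divide by $t$, and let $t\downarrow0$. Fatou's lemma gives
$$2\,\mathbb E\big[|Y-\mu|\,\mu\,|X^\top h|\big]\le C_L\,\mathbb E|X^\top h| .$$
Since $1+Y\lesssim1+|Y-\mu|\mu$, the bound on $\mathbb E|\xi^\top h|$ follows for small $c$. Averaging it over a standard Gaussian $h$ gives $\mathbb E\|\xi\|\le\mathbb E\|X\|$. The same differentiation in Assumption V gives the last claim. ∎

The next lemma is a form of the little Grothendieck theorem [15]. We include a direct proof.

**Lemma 2.** *Under Assumptions 1–3, there is a bounded function $w=w(X,Y)\ge1$ with $\mathbb Ew\le3$ and*
$$\mathbb E[(\xi^\top h)^2/w]\le3\,\mathbb E(X^\top h)^2\qquad(h\in\mathbb R^d).$$

*Proof.* The vector $\xi$ lies almost surely in the range of $\mathbb EXX^\top$. After a linear change of coordinates on that range, we may assume $\mathbb EXX^\top=I$. Then $\mathbb E|\xi^\top h|\le\|h\|$.

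Let $\Gamma$ maximize $\mathbb E\sqrt{1+\xi^\top\Gamma\xi}$ over $\Gamma\succeq0$ with $\operatorname{tr}\Gamma\le1$, and put $w=\sqrt{1+\xi^\top\Gamma\xi}$. For an independent $g\sim N(0,\Gamma)$,
$$\mathbb Ew\le1+\sqrt{\pi/2}\;\mathbb E|\xi^\top g|\le1+\sqrt{\pi/2}\;\mathbb E\|g\|\le3 .$$
For a unit vector $h$, the derivative of the objective at $\Gamma$ in the direction $hh^\top-\Gamma$ is nonpositive. Thus
$$\mathbb E[(\xi^\top h)^2/w]\le\mathbb E[\xi^\top\Gamma\xi/w]\le\mathbb Ew\le3 .\qquad∎$$

**Lemma 3.** *Let $Z$ be a fixed $n\times d$ matrix whose $j$th column has squared norm $nv_j$. Put $Q(y)=(\epsilon^\top y-\|y\|^2/M)/n$. For all real $M,k>0$ and $0\le J\le d$,*
$$\mathbb E\sup_{\|\Delta\|_1\le2,\ \|\Delta\|_0\le2s}Q(Z\Delta)\lesssim\frac Mn\{k+(s\wedge J)\operatorname{Log}(J/s)\}+\Big(\frac1n\max_{J<j\le d}v_j\operatorname{Log}(j/k)\Big)^{1/2},$$
*where an empty maximum is zero.*

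*Proof.* Let $\mathcal S$ consist of the subsets of $\{1,\dots,\lfloor J\rfloor\}$ of size $m=2s\wedge\lfloor J\rfloor$. Then $m+\log|\mathcal S|\lesssim(s\wedge J)\operatorname{Log}(J/s)$. Let $\Pi_S$ project onto the span of the columns indexed by $S$.

Given $\Delta$, choose $S\in\mathcal S$ containing its nonzero coordinates up to $J$. Completing the square gives
$$Q(Z\Delta)\le\frac M{4n}\|\Pi_S\epsilon\|^2+Q(\Pi_S^\perp Z\Delta).$$
For a standard Gaussian $g$,
$$\mathbb Ee^{\|\Pi_S\epsilon\|^2/4}=\mathbb Ee^{g^\top\Pi_S\epsilon/\sqrt2}\le\mathbb Ee^{\|\Pi_Sg\|^2/4}\le2^{m/2}.$$
So $\mathbb E\max_S\|\Pi_S\epsilon\|^2\lesssim m+\log|\mathcal S|$.

The term $Q(\Pi_S^\perp Z\Delta)$ involves only the coordinates $j>J$. Put $a_j=2\operatorname{Log}(j/k)$ and $\nu=\max_{j>J}v_ja_j$, and fix $t>0$. Let $\mathcal G$ be the lattice of vectors $\gamma$ with $\gamma_j=0$ for $j\le J$ and $\gamma_j\in(a_j/t)\mathbb Z$ for $j>J$.

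Round each $\Delta_j$, $j>J$, to an adjacent lattice value $\gamma_j$, independently and without bias. Then $\mathbb E_\gamma\|\gamma\|_1\le2$ and $\operatorname{Var}\gamma_j\le|\Delta_j|a_j/t$. As $Q$ is quadratic,
$$Q(\Pi_S^\perp Z\Delta)\le\mathbb E_\gamma Q(\Pi_S^\perp Z\gamma)+\frac{2\nu}{Mt}.$$

Define
$$\Xi=\log\sum_{S\in\mathcal S}\sum_{\gamma\in\mathcal G}\exp\Big\{\frac{2n}MQ(\Pi_S^\perp Z\gamma)-t\|\gamma\|_1\Big\}.$$
For fixed $y$ we have $\mathbb Ee^{2nQ(y)/M}\le1$. Also $\sum_{j\ge1}\min(1,k^2/j^2)\le2k$. Jensen's inequality therefore gives
$$\mathbb E\,\Xi\le\log|\mathcal S|+\sum_j\frac2{e^{a_j}-1}\le\log|\mathcal S|+k .$$
Each exponent in the sum is at most $\Xi$. Hence, uniformly in $\Delta$,
$$Q(\Pi_S^\perp Z\Delta)\le\frac{M\Xi}{2n}+\frac{Mt}n+\frac{2\nu}{Mt}.$$
Take expectations and optimize over $t$. ∎

**Lemma 4.** *Under Assumptions 1–3, let $\Omega$ be an event for $(X,Y)$ with $P(\Omega)\le p$, where $p>0$. For $M\ge1$ define*
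$$W(\Omega,M)=\mathbb E\sup_{\theta\in\Theta_s}\Big\{(P-P_n)(f_\theta\mathbf 1_\Omega)-\frac1MP[(\xi^\top\Delta)^2\mathbf 1_\Omega]\Big\}.$$
*For all $k>0$ and $0\le J\le d$,*
$$W(\Omega,M)\lesssim\frac Mn\{k+(s\wedge J)\operatorname{Log}(J/s)\}+\Big(\frac1n\max_{J<j\le d}\min\Big(p,\frac B{\sqrt j}\Big)\operatorname{Log}(j/k)\Big)^{1/2}.$$

*Proof.* Put $u=\xi^\top\Delta\,\mathbf 1_\Omega$, so that $|u|\le1$. Define
$$U(M)=\mathbb E\sup_{\Theta_s}\{P_n\epsilon u-Pu^2/M\},\qquad\hat U(M)=\mathbb E\sup_{\Theta_s}\{P_n\epsilon u-P_nu^2/M\}.$$
Then $0\le U\le1$, and (F1) gives $W(\Omega,M)\le2A\,U(2AM)$. Next,
$$P_n\epsilon u-\frac{Pu^2}M=\Big\{P_n\epsilon u-\frac{P_nu^2}{8M}\Big\}+\frac1{8M}\{(P_n-P)u^2-7Pu^2\}.$$
The square is $2$-Lipschitz on $[-1,1]$. By (F1), the expected supremum of the last bracket is at most $4U(4/7)\le4U(M)$. Thus $U(M)\le2\hat U(8M)$ for $M\ge1$.

Condition on the data and sort the coordinates so that $v_j=P_n(\xi_j^2\mathbf 1_\Omega)$ decreases. We have $v_j\le P_n(\Omega)$ and $jv_j\le P_n\sum_{i\le j}|\xi_i|\le\sqrt j\,P_n\|\xi\|$. Hence
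$$v_j\le\Big(\frac{P_n(\Omega)}p+\frac{P_n\|\xi\|}B\Big)\min\Big(p,\frac B{\sqrt j}\Big),\tag{A.7}$$
and the first factor has mean at most $2$. The index set of Lemma 3 contains $\Theta_s-\theta^*$ and is invariant under permutations. Apply that lemma conditionally to bound $\hat U(16AM)$, and then use Jensen's inequality. ∎

The last lemma uses the translated prior of [5], as does [11].

**Lemma 5.** *Under Assumption 1 and the tuning conditions of Section 3.4, almost surely every $\theta_0$ with $\|\theta_0\|_1\le1-2d\varsigma$ satisfies*
$$\int r_n\,d\hat\rho_\lambda+\frac{\mathrm{KL}(\hat\rho_\lambda\|\pi)}\lambda-r_n(\theta_0)\lesssim\frac{(1+\|\theta_0\|_0)\mathcal L}\lambda .$$

*Proof.* Under the untruncated product prior, each coordinate has variance $\varsigma^2$. So the set $\{\|u\|_1\le2d\varsigma\}$ has mass at least $1/2$. Let $T$ follow this prior conditioned on that set, and let $\rho$ be the law of $\theta_0+T$. Then $\mathbb ET=0$ and $\mathbb ETT^\top\preceq2\varsigma^2I$.

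By the first part of the proof of Lemma 1, $\|X\|_\infty\lesssim1$, so the second derivative of $(Y-e^u)^2$ is bounded above on the relevant range. This gives $\int r_n\,d\rho-r_n(\theta_0)\lesssim d\varsigma^2\le1/\lambda$.

Since $\varsigma^2+(u+a)^2\le(\varsigma^2+u^2)(1+|a|/\varsigma)^2$, we also have
$$\mathrm{KL}(\rho\|\pi)\le\log2+4\sum_j\log(1+|\theta_{0,j}|/\varsigma)\lesssim(1+\|\theta_0\|_0)\mathcal L .$$
By (F3), $\hat\rho_\lambda$ minimizes $\int r_n\,d\rho+\mathrm{KL}(\rho\|\pi)/\lambda$ over all $\rho$. ∎
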